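# Smoothness and size of generators of real-analytic quasiconvex functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how smooth and how small a generator of a quasiconvex function can be. Let $f$ be real-analytic and quasiconvex on an open convex subset of $\mathbb R^n$, $n\ge2$. Suppose that at each point, in each direction, one of its first $m\ge2$ derivatives is nonzero. On a compact convex set, $f$ then has a compact generator of class $C^{1,1/(m-1)}$, and it is approximated within $\varepsilon$ by a generator with $O(\varepsilon^{-n/2+1/m})$ members. For every even $m\ge4$, polynomials show that both exponents are optimal. If $f$ is also convex, $O(\varepsilon^{-(n-1)/2})$ members suffice.

## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g_i(x)\le0\ \ (i\in I),$$

with lower semicontinuous quasiconvex data. By a theorem of Penot and Volle [11], each of these functions has the form $\sup_{s}k_s(\langle w_s,\cdot\rangle)$ with non-decreasing $k_s$. Suzuki and Kuroiwa [12] call such a family $\{(k_s,w_s)\}$ a generator. They use it to define a subdifferential and a constraint qualification, the Q-BCQ.

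Their multiplier rule covers two classes of quasiconvex objectives: $Q_F$, where the generator is finite, and $Q_C$, where it is compact and continuously differentiable. They suggest that the second requirement is not very restrictive. The constraints in their examples are polynomials whose generators can be found by inspection.

Our purpose is to determine what generators are available for a general quasiconvex polynomial or real-analytic function. How smooth can a compact generator be, and how many members does a finite generator need for a given accuracy? Both answers depend on the *type* $m$, which bounds the order of flatness of the function along lines. For real-analytic quasiconvex functions of type at most $m$, on compact convex subsets of the domain and for $n\ge2$, we prove the following.

- There is a compact generator of class $C^{1,1/(m-1)}$. For even $m\ge4$, a polynomial of degree $m$ admits no better exponent.
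- Accuracy $\varepsilon$ is reached with $O(\varepsilon^{-n/2+1/m})$ members. For even $m\ge4$, a polynomial of type $m$ and degree $2m$ needs this many.
- If the function is convex and the set has interior points, the exact order is $\varepsilon^{-(n-1)/2}$, whatever $m$ is.

The positive results extend to every real-analytic quasiconvex function on $\mathbb R^n$, for some $m$ depending on the function and the set. For a polynomial of degree $d\ge2$ one may take $m=d$.

The closest work we know on smoothness is Crouzeix's study [5] of the differentiability of indirect utility functions. Concerning size, a single convex body is approximated within $\varepsilon$ by $O(\varepsilon^{-(n-1)/2})$ half-spaces [3, 7], and a Lipschitz convex function by $O(\varepsilon^{-n/2})$ affine functions. A finite generator must serve all level sets with one set of normals. An $\varepsilon$-net of $O(\varepsilon^{1-n})$ directions does so for any locally Lipschitz quasiconvex function, and Park and Kim [10] have recently studied finite truncations of the supremum for general quasiconvex functions. We know of no earlier determination of the exponents above.

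Section 2 contains definitions and two basic lemmas. Section 3 treats compact generators. Sections 4 and 5 give upper and lower bounds for finite generators. Section 6 gives applications, including one to the Q-BCQ, and examples.

## 2. Preliminaries

We write $B$ and $\mathbb S$ for the closed unit ball and the unit sphere of $\mathbb R^n$, and $\sigma_M$ for the support function of $M$. The $j$th derivative of $\tau\mapsto f(x+\tau v)$ at $0$ is $\partial_v^jf(x)$.

Following [12], $G=\{(k_s,w_s)\mid s\in S\}$ is a *generator* of $g$ if $w_s\in\mathbb R^n$, each $k_s$ is lower semicontinuous and non-decreasing, and $g=\sup_s k_s\circ w_s$. We call the $k_s$ *profiles*. Let $D_-$ denote the lower left Dini derivative.

- $g\in Q_F(\mathbb R^n)$ if it has a finite generator with continuous profiles and finite $D_-k_s$.
- $g\in Q_C(\mathbb R^n)$ if it has a generator for which $S$ is compact, $w_s$ is continuous in $s$, $k_s(t)$ is upper semicontinuous in $(s,t)$, and $D_-k_s(t)$ is finite and continuous in $(s,t)$.

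In both cases the supremum is attained at each $x$, and an index attaining it is called *active*. The subdifferential $\partial_Gg(x)$ is the closed convex hull of the vectors $D_-k_s(\langle w_s,x\rangle)w_s$ with $s$ active.

**Definition 1.** $N(f,D,\varepsilon)$ is the least cardinality of a generator, as in the definition of $Q_F(\mathbb R^n)$, of a function $g$ with $|f-g|\le\varepsilon$ on $D$.

**Definition 2.** A smooth function $f$ has *type at most $m$* on $\Omega$ if, for all $x\in\Omega$ and $v\in\mathbb S$, there is $j\in\{1,\dots,m\}$ with $\partial_v^jf(x)\ne0$.

Our basic hypothesis is the following.

> **(H)** $\Omega\subset\mathbb R^n$ is open and convex, $f:\Omega\to\mathbb R$ is real-analytic, quasiconvex and of type at most $m$, where $m\ge2$, and $D\subset\Omega$ is nonempty, compact and convex.

Under (H), fix a polytope $D'\subset\Omega$ with $D\subset\operatorname{int}D'$. The letters $c,C$ denote positive constants that may depend on these data, but not on $\varepsilon$ or on the points considered.

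We say that $u\in\mathbb S$ *supports* $f$ at $x$ if $f(y)\ge f(x)$ for all $y\in\Omega$ with $\langle u,y-x\rangle\ge0$. Such a vector exists, because the open convex set $\{f<f(x)\}$ does not contain $x$. It satisfies $\nabla f(x)=|\nabla f(x)|u$.

Put $\omega_x(z)=\sum_{j=1}^m|\partial_z^jf(x)|/j!$. Then

$$\omega_x(-z)=\omega_x(z),\qquad K\omega_x(z)\le\omega_x(Kz)\le K^m\omega_x(z)\quad(K\ge1).\tag{1}$$

Estimates of the next kind are familiar for convex hypersurfaces of finite type [4].

**Lemma 1.** *Under (H), there is $r\in(0,1]$ with $D'+rB\subset\Omega$ such that, for $x\in D'$ and $|z|\le r$,*

$$\omega_x(z)\ge c|z|^m,\qquad c\,\omega_x(z)\le\max_{0\le t\le1}|f(x+tz)-f(x)|\le2\omega_x(z).\tag{2}$$

*Moreover, for all $x,y\in D'$,*

$$\max_{[x,y]}|f-f(x)|\ge c|y-x|^m.\tag{3}$$

*Proof.* By compactness, $\omega_x(v)\ge c$ on $D'\times\mathbb S$, and (1) gives the first inequality.

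Consider the Taylor polynomial of degree $m$ of $t\mapsto f(x+tz)-f(x)$. By equivalence of norms, its maximum modulus on $[0,1]$ lies between $c\,\omega_x(z)$ and $\omega_x(z)$. The remainder is at most $C|z|^{m+1}\le C|z|\omega_x(z)$. This proves (2) for small $r$.

For (3), apply (2) to the initial part of $[x,y]$ of length $\min\{r,|y-x|\}$, and use that $D'$ is bounded. ∎

A set or map is called *definable* if it is globally subanalytic. We use the following facts; see [6].

- Semialgebraic sets are definable, and so is the restriction of a real-analytic function to a compact semialgebraic subset of its domain.
- Definability is preserved by products, Boolean operations and projections.
- A definable set-valued map has a definable selection on its domain.
- Definable maps do not raise dimension, and a definable subset of $\mathbb R^n$ of dimension less than $n$ is null.
- The members of a definable family have a bounded number of connected components.

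The next estimate is known [13]. We include its short proof.

**Lemma 2.** *Given a definable family of subsets of $\mathbb R^n$ of dimension at most $n-1$, there is $C$ with the following property. If a member $\Sigma$ lies in a ball of radius $R$, and $0<\ell\le R$, then $\operatorname{vol}(\Sigma+\ell B)\le C\ell R^{n-1}$.*

*Proof.* Take a cubic grid of mesh $\ell$ with no vertex in $\Sigma$. In each closed cube that meets $\Sigma$, choose a face $F$ of least dimension that meets $\Sigma$. Then $\dim F\ge1$, and the relative interior of $F$ contains a component of $\Sigma\cap\operatorname{aff}F$. Hence each grid plane is the affine hull of at most $C$ chosen faces.

At most $C(R/\ell)^{n-1}$ grid planes of positive dimension meet the ball, and each face belongs to at most $2^n$ cubes. Thus $\Sigma$ meets at most $C(R/\ell)^{n-1}$ cubes. ∎

Finally, we record a test for quasiconvexity.

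> **(T)** A polynomial is quasiconvex if, on every line, each critical point of its restriction is a local minimizer of that restriction.

Indeed, otherwise some restriction has, on a segment, an interior maximum above its values at both ends. That point is also a local minimizer, so the restriction is constant, a contradiction.

## 3. Compact generators

We first show that the compactness condition of [12] can always be met under (H).

**Theorem 1.** *Assume (H), and put $\theta=1/(m-1)$. There is $g\in Q_C(\mathbb R^n)$ with $g=f$ on $D$ whose generator $G$ satisfies $|w_s|=1$, $k_s\in C^1(\mathbb R)$ and*

$$|k_s'(t)-k_s'(t')|\le C|t-t'|^{\theta}\qquad(s\in S,\ t,t'\in\mathbb R).$$

*Moreover, $\partial_Gg(x)=\{\nabla f(x)\}$ for $x\in\operatorname{int}D$.*

*Proof.* Let $S$ be the set of $(x,u)\in D\times\mathbb S$ such that $u$ supports $f$ at $x$. By continuity, the definition of support need only be tested for $\langle u,y-x\rangle>0$. Hence $S$ is closed, and so compact.

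We claim that there is $L>0$ such that, for $(x,u)\in S$, $y\in D$ and $\tau=\langle u,y-x\rangle$,

$$f(y)\ge f(x)+|\nabla f(x)|\tau-L|\tau|^{1+\theta}.\tag{4}$$

Choose $\tau_0>0$ with $D+\tau_0B\subset D'$. For $|\tau|\ge\tau_0$, it suffices to take $L$ large. Otherwise put $y'=y-\tau u\in D'$. By support and quasiconvexity, $f(x)\le f\le f(y')$ on $[x,y']$. Thus (3) gives $f(y')\ge f(x)+c|y'-x|^m$. Taylor's formula at $y'$ now yields

$$f(y)\ge f(x)+c|y'-x|^m+|\nabla f(x)|\tau-C|y'-x||\tau|-C\tau^2.$$

Young's inequality with exponents $m$ and $1+\theta$ proves (4).

For $s=(x,u)$, set $w_s=u$ and

$$k_s(\langle u,x\rangle+\tau)=f(x)+\int_0^\tau\Big(|\nabla f(x)|-L(1+\theta)\operatorname{sgn}(\zeta)|\zeta|^\theta\Big)_+d\zeta .$$

These profiles are non-decreasing and have the required continuity and Hölder properties.

Let $y\in D$ and $\tau=\langle u,y-x\rangle$. If $\tau\le0$, then $k_s(\langle u,y\rangle)$ is the right side of (4). If $\tau>0$, it is that expression with $\tau$ replaced by some $\tau'\in[0,\tau]$. It is then at most $f(x+\frac{\tau'}{\tau}(y-x))$, which is at most $f(y)$.

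So $k_s\circ w_s\le f$ on $D$, with equality at $x$. Therefore $g=\max_sk_s\circ w_s$ equals $f$ on $D$. At an interior point, each active $k_s\circ w_s$ touches $f$ from below and so has the same gradient. ∎

The exponent cannot be raised, even for polynomials that are quasiconvex on the whole space.

**Theorem 2.** *Let $n\ge2$ and let $d\ge4$ be even. There is a quasiconvex polynomial $p$ on $\mathbb R^n$, of degree $d$ and type at most $d$, with the following property. If $k$ is of class $C^{1,\theta}$ with $\theta>1/(d-1)$, then no $w$ satisfies $k\circ w\le p$ near $0$ with equality at $0$. In particular, no function in $Q_C(\mathbb R^n)$ with such profiles agrees with $p$ near $0$.*

*Proof.* Write $x=(t,y)$ and $v=(v_t,v_y)$ in $\mathbb R\times\mathbb R^{n-1}$. For small $\delta>0$, put

$$\Gamma=|y|^2+|x|^d+\tfrac1{14}t^2|y|^2,\qquad p=\Gamma+y_1\sum_{j=0}^{d-1}(\delta t)^j .$$

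We have $\partial_v^2(t^2|y|^2)\ge v_t^2|y|^2-14t^2|v_y|^2$, $\partial_v^2|x|^d\ge d|x|^{d-2}|v|^2$ and $t^2\le1+|x|^{d-2}$. Hence

$$\partial_v^2\Gamma\ge|v_y|^2+|x|^{d-2}|v|^2+\tfrac1{14}|y|^2v_t^2.\tag{5}$$

For $|x|\ge1$, the second derivatives of $p-\Gamma$ are $O(\delta|x|^{d-2})$, so the Hessian of $p$ is positive definite there. On $B$, use the identity

$$(1-\delta t)p=\Gamma+y_1-\delta t\Gamma-\delta^dt^dy_1 .$$

By (5), both $|v_t\,\partial_v\Gamma|$ and $|\partial_v^2(t^dy_1)|$ are at most $C\partial_v^2\Gamma$ on $B$. The right side is therefore convex on $B$ for small $\delta$. Thus on $B$, $p$ is a convex function divided by a positive affine function, and its critical points along lines are local minimizers. By (T), $p$ is quasiconvex. Its leading form is positive away from $0$, so its type is at most $d$.

Suppose that $k$ and $w$ exist, and let $e$ be the first unit vector of $\mathbb R^{n-1}$. Then $k(0)=0$ and $k'(0)w=\nabla p(0)=(0,e)$. Consequently $p(t,\tau e)\ge\tau-C|\tau|^{1+\theta}$ near $0$. On the other hand,

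$$p(t,\tau e)=\tau+\delta t\tau+t^d+O(\tau^2+|\tau|t^2).$$

For $\tau=-2t^{d-1}/\delta$, this equals $\tau-t^d+o(t^d)$, whereas $|\tau|^{1+\theta}=o(t^d)$. This is a contradiction. ∎

No example of odd degree exists, because a quasiconvex polynomial of odd degree on $\mathbb R^n$ is a monotone polynomial of one linear form [1].

## 4. Finite generators

This section is devoted to our main result.

**Theorem 3.** *Assume (H) and $n\ge2$. For $0<\varepsilon\le1$:*

1. *$N(f,D,\varepsilon)\le C\varepsilon^{-n/2+1/m}$;*
2. *if $f$ is convex, then $N(f,D,\varepsilon)\le C\varepsilon^{-(n-1)/2}$.*

*In both cases the profiles can be taken $C^\infty$ with positive derivative.*

We attach to each point a convex body, whose shape determines a lattice containing a suitable vector $w$. We then show that the lattice vectors needed for all of $D$ can be counted along a hypersurface.

We may assume that $\varepsilon$ is small and, after enlarging $D$, that $D$ is a polytope. Put $h=\varepsilon^{1-1/m}$ in case 1 and $h=\sqrt\varepsilon$ in case 2. In both cases $h\le\sqrt\varepsilon$. For $x\in D'$, let

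$$M(x)=\{z\in rB\mid f(x+z)\le f(x)+\varepsilon,\ f(x-z)\le f(x)+\varepsilon\}.$$

This symmetric convex body is, up to translation, a Macbeath region [8] of a level set. Such regions and their polars are standard tools in polytope approximation [2].

Let $z\in M(x)$. By quasiconvexity, $f$ cannot take values below $f(x)$ on both $[x,x+z]$ and $[x,x-z]$. So $0\le f-f(x)\le\varepsilon$ on one of these segments. From (1) and (2) we get a constant $C_0$ such that

$$z\in M(x)\ \Longrightarrow\ \omega_x(z)\le C\varepsilon,\quad |z|\le C\varepsilon^{1/m},\quad |f(x+z)-f(x)|\le C_0\varepsilon.\tag{6}$$

Conversely, (1) and (2) give

$$\omega_x(z)\le K\varepsilon\ \Longrightarrow\ z\in2KM(x)\qquad(K\ge\tfrac12).\tag{7}$$

**Lemma 3.** *For each $K\ge1$ there is $C_K$ such that the following holds for small $\varepsilon$. If $x\in D$ and $x'\in x+KM(x)+hB$, then*

$$C_K^{-1}M(x)\subset M(x')\subset C_KM(x).$$

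*Proof.* It suffices to treat the two kinds of displacement separately, for $x,x'\in D'$. By (2) and (7), the inclusion $M(x)\subset C_KM(x')$ follows from an estimate

$$|f(x'+z)-f(x')|\le C_K'\varepsilon\qquad(z\in M(x)).\tag{8}$$

Let $x'\in x+KM(x)$. By (1), (2) and (6), $|f-f(x)|\le C(K+1)^m\varepsilon$ on $x+(K+1)M(x)$. This gives (8). It follows that $x\in x'+KC_KM(x')$, so the same argument gives the reverse inclusion.

Now let $|x'-x|\le h$. This condition is symmetric, so it is enough to prove (8). In case 1, the differences $f(x'+z)-f(x')$ and $f(x+z)-f(x)$ differ by at most $Ch|z|\le C\varepsilon$, and (6) applies.

In case 2, the function $\psi(z)=f(x+z)-f(x)-\langle\nabla f(x),z\rangle$ is convex and nonnegative. For $z\in M(x)$ we have $|\langle\nabla f(x),z\rangle|\le\omega_x(z)\le C\varepsilon$, and

$$0\le\psi(x'-x+z)\le\tfrac12\psi(2(x'-x))+\tfrac12\psi(2z)\le C\varepsilon .$$

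Using this for $z$ and for $0$ gives (8). ∎

Call $w$ *admissible at $x$* if $f(y)\ge f(x)-C_0\varepsilon$ for all $y\in\Omega$ with $\langle w,y-x\rangle\ge0$.

**Lemma 4.** *There is a constant $\eta\in(0,\frac12]$ with the following property. Let $x\in D$, and let $w^0$ be a positive multiple of a supporting vector at $x$ with $\sigma_{M(x)}(w^0)=1$. Then every $w$ with $\sigma_{M(x)}(w-w^0)\le\eta$ is admissible at $x$.*

*Proof.* Suppose that $f(y)<f(x)-C_0\varepsilon$. By (6), $y-x=Tz$ with $T>1$ and $z$ on the boundary of $M(x)$. By (7), $\omega_x(z)\ge\varepsilon/2$. Since $f\le f(x)$ on $[x,y]$, (2) gives $t\in(0,1]$ such that $x'=x+tz$ satisfies $f(x')\le f(x)-c\varepsilon$.

For $z'\in M(x)$, Lemma 3 together with (1) and (6) gives $\omega_{x'}(z')\le C\varepsilon$. Hence, for a sufficiently small constant $\eta$,

$$f(x'+\eta z')\le f(x')+2C\eta\varepsilon<f(x).$$

Therefore $\langle w^0,tz+\eta z'\rangle<0$. Maximizing over $z'$, we find $\langle w^0,z\rangle<-\eta$. Thus $\langle w,z\rangle<0$, and so $\langle w,y-x\rangle<0$. ∎

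We describe the shape of $M(x)$ by complete pivoting, a coordinate version of the extremal bases of [9]. Let $E_j=\operatorname{span}\{e_1,\dots,e_j\}$ and

$$\lambda_j(x)=\max\{|z|_\infty\mid z\in M(x)\cap E_j\}.$$

Call $x$ *ordered* if, for every $j$, some $b_j\in M(x)\cap E_j$ has $j$th coordinate $\lambda_j(x)$. Each $x$ becomes ordered after a permutation of the coordinates: take as the last coordinate one that is largest on $M(x)$, pass to the section where it vanishes, and repeat. It therefore suffices to treat ordered points, at the cost of a factor $n!$.

For $|z|\le1$ we have $\omega_x(z)\le C|z|$, and $\omega_x(z)\le C|z|^2$ when $z\perp\nabla f(x)$. The plane $E_2$ contains a unit vector orthogonal to $\nabla f(x)$. So (6) and (7) give

$$c\varepsilon\le\lambda_1\le\dots\le\lambda_n\le C\varepsilon^{1/m},\qquad\lambda_2\ge c\sqrt\varepsilon.\tag{9}$$

Let $\mu_j(x)$ be the integer power of $2$ in $[\lambda_j(x),2\lambda_j(x))$, and put $\gamma=2^{-n}\eta$. For integer powers of two $\mu_1,\dots,\mu_n$, define

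$$\Lambda(\mu_1,\dots,\mu_n)=\prod_{j=1}^n\frac{\gamma}{\mu_j}\mathbb Z,\qquad\Lambda_x=\Lambda(\mu_1(x),\dots,\mu_n(x)).$$

These lattices increase, with respect to inclusion, in each $\mu_j$.

**Lemma 5.** *Let $x\in D$ be ordered.*

(a) *$\Lambda_x$ contains a vector $w$, admissible at $x$, with $\sigma_{M(x)}(w)\le2$.*

(b) *$|w|\le C\sigma_{M(x)}(w)/\lambda_1(x)$ for all $w\in\mathbb R^n$.*

(c) *At most $\prod_j\big(1+\frac{2K\mu_j}{\gamma\lambda_j(x)}\big)$ points $w$ of $\Lambda(\mu_1,\dots,\mu_n)$ satisfy $\sigma_{M(x)}(w)\le K$.*

*Proof.* In coordinates,

$$\langle w,b_j\rangle=\lambda_jw_j+\sum_{i<j}b_{ji}w_i,\qquad|b_{ji}|\le\lambda_j.$$

Suppose that $\sigma_{M(x)}(w)\le K$. Then $|w_j|\le K/\lambda_1+\sum_{i<j}|w_i|$, which gives (b). Also, once $w_1,\dots,w_{j-1}$ are fixed, $w_j$ lies in an interval of length $2K/\lambda_j$. This gives (c).

If $z=\sum_j\alpha_jb_j\in M(x)$, then $|\alpha_n|\le1$ and $z-\alpha_nb_n\in2M(x)\cap E_{n-1}$. Repeating this step shows that $|\alpha_j|\le2^{n-j}$. Hence $\sigma_{M(x)}(w)\le2^n\max_j|\langle w,b_j\rangle|$ for all $w$.

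With $w^0$ as in Lemma 4, choose the coordinates of $w\in\Lambda_x$ successively so that $|\langle w-w^0,b_j\rangle|\le\gamma$ for every $j$. Then $\sigma_{M(x)}(w-w^0)\le\eta$, and (a) follows. ∎

Now fix only the first $n-1$ powers, $\mu=(\mu_1,\dots,\mu_{n-1})$, and define

$$X_\mu=\{x\in D\mid x\text{ is ordered},\ \lambda_j(x)\le\mu_j<2\lambda_j(x)\text{ for } j<n\},$$

$$W_\mu=\{w\mid w\in\Lambda_x\text{ and }\sigma_{M(x)}(w)\le2\text{ for some }x\in X_\mu\}.$$

Put $\ell=\max\{\mu_{n-1},\sqrt\varepsilon\}$. Empty products below equal $1$.

**Lemma 6.** *If $X_\mu$ is nonempty and lies in a ball of radius $R\ge\ell$, then*

$$\#W_\mu\le C\,\frac{\varepsilon^{1/m}\mu_2\cdots\mu_{n-1}}{\mu_1^{\,n-1}}\qquad\text{and}\qquad\#W_\mu\le C\,\frac{R^{n-1}}{h\,\mu_2\cdots\mu_{n-1}}.$$

*Proof.* By (9), $W_\mu$ lies in a single lattice $\Lambda(\mu,\mu_n)$ with $\mu_{n-1}\le\mu_n\le C\varepsilon^{1/m}$. By Lemma 5(b), it lies in the ball $(C/\mu_1)B$. This gives the first bound. It also shows that the first coordinate takes at most $C$ values on $W_\mu$. Fix one of them, $\beta$, and let $W=\{w\in W_\mu\mid w_1=\beta\}$.

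For every $w\in\mathbb R^n$ with $w_1=\beta$, let $X(w)=\{x\in X_\mu\mid\sigma_{M(x)}(w)\le2\}$. When this set is nonempty, choose

$$\xi(w)\in X(w)\quad\text{with}\quad\lambda_n(\xi(w))\ge\tfrac12\sup_{X(w)}\lambda_n .$$

These conditions do not mention the lattices. They are definable jointly in $(x,w,\varepsilon,\mu)$ when $\mu$ ranges over real vectors, so the choice can be made definably in all parameters. The image $\Sigma\subset X_\mu$ of $\xi$ has dimension at most $n-1$. It belongs to one definable family, with parameters $(\varepsilon,\mu,\beta)$.

For $w\in W$, take $\lambda_j$ and $b_j$ at the point $\xi(w)$, and form the parallelepiped

$$\Pi_w=\xi(w)+[0,h]e_1+\sum_{1<j<n}[0,1]b_j+[0,\ell/\lambda_n]b_n .$$

Its volume is $h\lambda_2\cdots\lambda_{n-1}\ell$, and it lies in $\Sigma+C\ell B$. Since $\ell\le C\lambda_n$ by (9), it also lies in $\xi(w)+CM(\xi(w))+hB$.

We show that these parallelepipeds have bounded overlap. Fix $w\in W$, and suppose that $w'\in W$ and $\Pi_{w'}$ meets $\Pi_w$. Lemma 3, applied at a common point, shows that each of $M(\xi(w))$ and $M(\xi(w'))$ lies in a constant multiple of the other. Hence

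$$\sigma_{M(\xi(w))}(w')\le C,\qquad\lambda_n(\xi(w'))\le C\lambda_n(\xi(w)).$$

Moreover, $w'\in\Lambda_x$ for some $x\in X(w')$, and the choice of $\xi$ gives $\mu_n(x)\le4\lambda_n(\xi(w'))$. Thus all such $w'$ lie in one lattice $\Lambda(\mu,\mu_n^*)$ with $\mu_n^*\le C\lambda_n(\xi(w))$. By Lemma 5(c), there are at most $C$ of them.

Lemma 2 now gives $\#W\cdot h\mu_2\cdots\mu_{n-1}\ell\le C\ell R^{n-1}$, which proves the second bound. ∎

*Proof of Theorem 3.* Write $\mu_1=\varepsilon a_1$ and $\mu_j=\sqrt\varepsilon\,a_j$ for $1<j<n$, and put $a_*=a_2\cdots a_{n-1}$. By (9), for nonempty $X_\mu$ each $a_j$ runs through a geometric progression of ratio $2$ that is bounded below by $c$.

In case 1, take $R=C$ and put $N_0=\varepsilon^{-n/2+1/m}$. The bounds of Lemma 6 are $CN_0a_*a_1^{1-n}$ and $CN_0/a_*$. Their geometric mean with weights $\frac14$ and $\frac34$ gives

$$\#W_\mu\le CN_0\,a_*^{-1/2}a_1^{-(n-1)/4}.$$

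Summing the geometric series, we obtain $\sum_\mu\#W_\mu\le CN_0$.

In case 2, (6) gives $\sigma_{M(x)}(\nabla f(x))\le C\varepsilon$. By Lemma 5(b), $|\nabla f|\le C/a_1$ on $X_\mu$. For $x,x'\in X_\mu$, the derivative of $f$ along $[x,x']$ is monotone, so $|f-f(x)|\le C/a_1$ on this segment. By (3), $|x-x'|\le Ca_1^{-1/m}$. Also $\ell\le C\varepsilon^{1/m}\le Ca_1^{-1/m}$. We may thus take $R=Ca_1^{-1/m}$, and the second bound gives

$$\#W_\mu\le C\varepsilon^{-(n-1)/2}a_*^{-1}a_1^{-(n-1)/m}.$$

The sum over $\mu$ is at most $C\varepsilon^{-(n-1)/2}$.

Take the union of the sets $W_\mu$ over all $\mu$ and all permutations of the coordinates. By Lemma 5(a), this set $\mathcal W$ contains an admissible vector for each $x\in D$. For $w\in\mathcal W$, put

$$\kappa_w(t)=\min\{f(y)\mid y\in D,\ \langle w,y\rangle\ge\min\{t,\sigma_D(w)\}\}.$$

This function is non-decreasing, and constant for large positive and for large negative $t$. It is left-continuous by compactness of $D$. It is right-continuous because a minimizer can be moved towards a maximizer of $w$ on $D$.

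On $D$ we have $f-C_0\varepsilon\le\max_{w}\kappa_w\circ w\le f$. Mollify each $\kappa_w$ and add a small positive multiple of $\arctan$, changing it by at most $\varepsilon$. Finally, replace $\varepsilon$ by $\varepsilon/(C_0+1)$. ∎

## 5. Lower bounds

Many members are needed when flat points of the level sets fill a hypersurface along which the normal varies in all directions. Write $\nu=\nabla f/|\nabla f|$ where $\nabla f\neq0$.

**Lemma 7.** *Assume (H), and let $n,q\ge2$. Let $Z\subset\operatorname{int}D$ be a nonempty smooth hypersurface on which $\nabla f\ne0$, and suppose that $\nu:Z\to\mathbb S$ is a local diffeomorphism. Suppose also that a smooth map $v:Z\to\mathbb S$ satisfies $\partial_{v(x)}^jf(x)=0$ for $x\in Z$ and $1\le j<q$. Then $N(f,D,\varepsilon)\ge c\,\varepsilon^{-n/2+1/q}$ for $0<\varepsilon\le1$.*

*Proof.* Shrink $Z$ to a compact piece on which $\nu$ is bi-Lipschitz and whose image has positive area. We may assume that $\varepsilon$ is small.

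Let $g=\max_sk_s\circ w_s$ satisfy $|f-g|\le\varepsilon$ on $D$, and let $s$ be active at $x\in Z$. If $y\in D$ and $f(y)<f(x)-2\varepsilon$, then $g(y)<g(x)$, so $\langle w_s,y-x\rangle<0$.

For a large constant $K$, this applies to $y=x+z-K\varepsilon\nu(x)$ in two cases: when $z\perp\nu(x)$ and $|z|\le\sqrt\varepsilon$, and when $z=\pm\varepsilon^{1/q}v(x)$. Indeed, in both cases $f(x+z)\le f(x)+C\varepsilon$. It follows that $w_s\ne0$, and that $u=w_s/|w_s|$ satisfies

$$|u-\nu(x)|\le C\sqrt\varepsilon,\qquad|\langle u,v(x)\rangle|\le C\varepsilon^{1-1/q}.$$

Suppose that $s$ is also active at $x_0\in Z$. Then $|\nu(x)-\nu(x_0)|\le C\sqrt\varepsilon$, and hence $|v(x)-v(x_0)|\le C\sqrt\varepsilon$. Since $v(x)\perp\nu(x)$,

$$|\langle\nu(x),v(x_0)\rangle|\le|\langle u,v(x_0)\rangle|+|\langle u,v(x)\rangle|+|u-\nu(x)|\,|v(x)-v(x_0)|\le C\varepsilon^{1-1/q}.$$

So the normals at the points of $Z$ where $s$ is active lie in a set of area at most $C\varepsilon^{(n-2)/2}\varepsilon^{1-1/q}$. These sets cover $\nu(Z)$, which gives the bound. ∎

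**Theorem 4.** *Let $n\ge2$.*

1. *If (H) holds and $\operatorname{int}D\ne\emptyset$, then $N(f,D,\varepsilon)\ge c\,\varepsilon^{-(n-1)/2}$ for $0<\varepsilon\le1$.*
2. *For each even $m\ge4$, there is a quasiconvex polynomial $p$ on $\mathbb R^n$, of degree $2m$ and type at most $m$, such that $N(p,B,\varepsilon)\ge c\,\varepsilon^{-n/2+1/m}$ for $0<\varepsilon\le1$.*

*Proof.* For assertion 1, let $Z\subset\operatorname{int}D$ be a piece of a level surface on which $\nabla f\ne0$. Suppose that $x,x'\in Z$ have the same normal $u$, labelled so that $\langle u,x'-x\rangle\ge0$. By support and quasiconvexity, $f$ is constant on $[x,x']$, so $x=x'$ by (3). Thus $\nu|_Z$ is injective. By invariance of domain and Sard's theorem, it has a regular point. Apply Lemma 7 near that point, with $q=2$ and any unit tangent field.

For assertion 2, write $x=(t,y)$ and let $e$ be as in the proof of Theorem 2. Introduce a homogenizing variable $a$, and put $\rho=a^2+|y|^2$. By the implicit function theorem and compactness of $\{\rho=1\}$, the equation

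$$\Phi=a^2+\Big|y-\frac{\zeta a^2}{\Phi}e\Big|^2\tag{10}$$

has an analytic solution $\Phi(\zeta,y,a)$ on a cone $|\zeta|<\zeta_0\sqrt\rho$. It is homogeneous of degree $2$ and equals $\rho$ at $\zeta=0$. Expand

$$\Phi^m=\rho^m+\sum_{j=1}^{m-1}\zeta^jq_j(y,a)+\zeta^m\tilde q(\zeta,y,a).$$

We claim that the $q_j$ are polynomials. Equation (10) reads $\Phi=\rho+\varphi(\Phi)$, where $\varphi(\xi)=-2y_1a^2(\zeta/\xi)+a^4(\zeta/\xi)^2$. Lagrange's inversion formula gives

$$\Phi^m=\rho^m+\sum_{k\ge1}\frac1{k!}\,\frac{d^{k-1}}{d\xi^{k-1}}\Big[m\xi^{m-1}\varphi(\xi)^k\Big]_{\xi=\rho}.$$

The coefficient of $\zeta^j$ in the bracket is $\xi^{m-1-j}$ times a polynomial in $(y_1,a)$, and it vanishes for $k>j$. Since $j\le m-1$, the claim follows.

For small $\delta>0$, define

$$P(x,a)=(\rho^{m/2}+t^m)^2+\sum_{j=1}^{m-1}(\delta t)^jq_j(y,a),\qquad p(x)=P(x,1).$$

We show that every critical point of $p$ along a line is a local minimizer of order $2$ or $m$. By (T), $p$ is then quasiconvex and of type at most $m$. Since $P$ is homogeneous of degree $2m$, we may examine $P(\cdot,a)$ at points with $\rho=1$. Let $v=(v_t,v_y)\ne0$ satisfy $\partial_vP=0$ at such a point. The constants in the next two steps are uniform for small $\delta$.

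*Small $|t|$.* For $|t|\le1$, evaluate $\Phi$ and $\tilde q$ at $\zeta=\delta t$. Then

$$P=\Phi^m+t^mJ,\qquad J=2\rho^{m/2}+t^m-\delta^m\tilde q.$$

Here $J\ge1$, $\frac12\le\Phi\le2$, and the derivatives of $J$ and $\Phi$ up to order two are bounded. The equation $\partial_vP=0$ gives $|\partial_v\Phi|\le C|t|^{m-1}|v|$.

Put $\Psi(x,\xi)=a^2+|y-\delta ta^2e/\xi|^2$ and $\bar v=v_y-\delta v_ta^2e/\Phi$. Differentiating $\Phi=\Psi(x,\Phi)$ twice, we get

$$(1-\Psi_\xi)\,\partial_v^2\Phi=2|\bar v|^2+2(\partial_v\Psi_\xi)\,\partial_v\Phi+\Psi_{\xi\xi}(\partial_v\Phi)^2,$$

where $\Psi_\xi=O(\delta)$. Also, $\partial_v^2(t^mJ)\ge t^{m-2}v_t^2-C|t|^{m-1}|v|^2$ and $|v|^2\le C(|\bar v|^2+v_t^2)$. Therefore

$$\partial_v^2P\ge c|\bar v|^2+t^{m-2}v_t^2-C|t|^{m-1}(|\bar v|^2+v_t^2).$$

So there is $t_0>0$, independent of $\delta$, such that $\partial_v^2P>0$ for $|t|\le t_0$, unless $t=0$ and $\bar v=0$.

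In that exceptional case $v_t\neq0$. By (10) and local uniqueness, $\Phi$ is constant along $x+\tau v$ for small $\tau$. Hence $P(x+\tau v,a)=P(x,a)+(\tau v_t)^mJ$, which has a local minimum of order $m$.

*Large $|t|$.* For $|t|\ge t_0$,

$$\partial_v^2(\rho^{m/2}+t^m)^2\ge2(1+t^m)\big(m|v_y|^2+m(m-1)t^{m-2}v_t^2\big)\ge c(1+t^m)|v|^2.$$

The remaining terms of $P$ have second derivatives $O(\delta(1+|t|^{m-1}))$. Thus $\partial_v^2P>0$ once $\delta$ is small. Fix such a $\delta$.

It remains to apply Lemma 7 on the hyperplane $t=0$. At $(0,y)$, the computation in the exceptional case shows that the derivatives of $p$ of orders $1,\dots,m-1$ vanish in the direction $(1,\delta e/(1+|y|^2))$. For $y\ne0$, put $\hat y=y/|y|$. Then $\nabla p(0,y)$ is a positive multiple of

$$\Big(-\frac{\delta\,\hat y_1}{1+|y|^2},\ \hat y\Big).$$

In the polar coordinates $(|y|,\hat y)$, this shows that $\nu$ is a local diffeomorphism wherever $y_1\ne0$. Lemma 7 with $q=m$ completes the proof. ∎

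Theorems 3 and 4 give the exact order $\varepsilon^{-(n-1)/2}$ for every convex $f$ satisfying (H) with $\operatorname{int}D\neq\emptyset$. Compare this with the basic generator of [12], which consists of affine minorants. Near an interior point with positive definite Hessian, an affine minorant is within $\varepsilon$ of $f$ only on a set of diameter $O(\sqrt\varepsilon)$. So at least $c\,\varepsilon^{-n/2}$ affine minorants are needed, and nonlinear profiles save a factor $\varepsilon^{-1/2}$.

## 6. Applications and examples

For functions defined on the whole space, no assumption on the type is needed.

**Corollary 1.** *Let $n\ge2$, let $f:\mathbb R^n\to\mathbb R$ be real-analytic and quasiconvex, and let $D$ be nonempty, compact and convex. Then the conclusions of Theorems 1 and 3 hold for some $m\ge2$. If $f$ is a polynomial of degree at most $d$, where $d\ge2$, they hold with $m=d$.*

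*Proof.* Let $V=\{v\mid\partial_vf\equiv0\}$. Suppose that $f$ equals a constant $\alpha$ on a line with direction $v$. If $f(y)\ge\alpha$, the closed convex set $\{f\le f(y)\}$ contains that line, and hence contains $y+\mathbb Rv$. So $\partial_vf(y)=0$. The set $\{f\ge\alpha\}$ contains a half-space, so $v\in V$ by analyticity.

Thus $f|_{V^\perp}$ is constant on no line. By analyticity and compactness, its type is bounded on each ball. In the polynomial case, its type is at most $d$. Apply the theorems to $f|_{V^\perp}$ and the projection of $D$, and regard the vectors $w_s$ as elements of $\mathbb R^n$.

If $\dim V^\perp=1$, Theorem 1 still applies, and the two unit vectors of $V^\perp$ serve as $\mathcal W$ in the proof of Theorem 3. If $V^\perp=\{0\}$, then $f$ is constant. ∎

In terms of the degree alone, the Hölder exponent $1/(d-1)$ is therefore optimal for every even $d\ge4$. For the size, our result is sharp in terms of the type, but we have not determined the exact exponent in terms of the degree. When $d\ge8$ is divisible by $4$, it lies between $n/2-2/d$ and $n/2-1/d$.

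Recall from [12] that a system with feasible set $A$ and generators $\{(k_s,w_s)\}$ satisfies the Q-BCQ at $x\in A$ if the normal cone $N_A(x)$ is generated by those $w_s$ for which

$$k_s(\langle w_s,x\rangle)=0\qquad\text{and}\qquad\langle w_s,x\rangle=\sup\{t\mid k_s(t)\le0\}.$$

**Corollary 2.** *Let $n,d\ge2$, let $g_1,\dots,g_l$ be quasiconvex polynomials of degree at most $d$ on $\mathbb R^n$, and let $D$ be nonempty, compact and convex. For $0<\varepsilon\le1$, there are $\tilde g_i\in Q_F(\mathbb R^n)$ with $g_i-\varepsilon\le\tilde g_i\le g_i$ on $D$ and with $O(\varepsilon^{-n/2+1/d})$ generator members in total. With respect to these generators, the system $\{\tilde g_i\le0\}$ satisfies the Q-BCQ at every feasible point.*

*Proof.* Apply Corollary 1 with accuracy $\varepsilon/2$, and subtract $\varepsilon/2$ from the profiles. These are continuous and strictly increasing. So the feasible set is a polyhedron, and the two conditions above select exactly its active inequalities. Their normals generate the normal cone by Farkas' lemma. ∎

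The first example shows that the exponent of Theorem 3 already occurs in fractional programming.

**Example 1.** Let $m\ge4$ be even, let $\Omega=\{(t,y)\in\mathbb R^2\mid t>-1\}$ and $D=\frac12B$, and put

$$f(t,y)=\frac{y+t^m}{1+t}.$$

This function is quasiconvex. Its type is at most $m$, because $y+t^m-\alpha(1+t)$ restricts to a nonzero polynomial of degree at most $m$ on every line. On the line $t=0$ we have $\nabla f=(-y,1)$ and $f(\tau,y+\tau y)=y+\tau^m/(1+\tau)$.

By Theorem 3 and Lemma 7, $N(f,D,\varepsilon)$ has exact order $\varepsilon^{-1+1/m}$. For the convex numerator $y+t^m$, which has the same type, the order is $\varepsilon^{-1/2}$.

The second example shows that neither finite type nor compactness of $D$ can be dropped from Theorem 1.

**Example 2.** The function $y/(1+t)$ is real-analytic and quasiconvex on the same $\Omega$, but is not of finite type. Suppose that $k\circ w$, with $k$ differentiable, touches it from below at $0$. Then $k'(0)w=(0,1)$, so $y+o(y)\le y/(1+t)$ near $0$. This fails for fixed $t>0$ as $y\downarrow0$.

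Next, the convex polynomial $f(t,y)=y+t^2$ has type at most $2$, yet it does not belong to $Q_C(\mathbb R^2)$. The profiles of such a generator would be continuous with continuous Dini derivative, hence $C^1$. At $x=(t,-2t^2)$, an active index would satisfy $k_s'(\langle w_s,x\rangle)w_s=(2t,1)$, and hence $\langle w_s,x\rangle=0$. Then $|(2t,1)|\le\max_s|k_s'(0)w_s|$ for all $t$, which is impossible.

## References

[1] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, J. N. Tsitsiklis, NP-hardness of deciding convexity of quartic polynomials and related problems, Math. Program. 137 (2013) 453–476.

[2] S. Arya, G. D. da Fonseca, D. M. Mount, Optimal area-sensitive bounds for polytope approximation, arXiv:2306.15648.

[3] E. M. Bronshtein, L. D. Ivanov, The approximation of convex sets by polyhedra, Siberian Math. J. 16 (1975) 852–853.

[4] J. Bruna, A. Nagel, S. Wainger, Convex hypersurfaces and Fourier transforms, Ann. of Math. 127 (1988) 333–365.

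[5] J.-P. Crouzeix, Duality between direct and indirect utility functions: differentiability properties, J. Math. Econom. 12 (1983) 149–165.

[6] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[7] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974) 227–236.

[8] A. M. Macbeath, A theorem on non-homogeneous lattices, Ann. of Math. 56 (1952) 269–293.

[9] J. D. McNeal, Estimates on the Bergman kernels of convex domains, Adv. Math. 109 (1994) 108–139.

[10] Y. Park, Y. Kim, Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions, arXiv:2611.24325.

[11] J.-P. Penot, M. Volle, On quasi-convex duality, Math. Oper. Res. 15 (1990) 597–625.

[12] S. Suzuki, D. Kuroiwa, Optimality conditions and the basic constraint qualification for quasiconvex programming, Nonlinear Anal. 74 (2011) 1279–1285.

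[13] Y. Yomdin, G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Math. 1834, Springer, 2004.
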